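\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage[space]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mbf{d}}
\newcommand{\HK}{\mathsf{H}_K}
\newcommand{\Csep}{\set{C}_{\mathrm{sep}}}
\newcommand{\Gall}{G_{\mathrm{all}}}
\newcommand{\Gunc}{G_{\mathrm{all}}^{\mathrm{u}}}
\newcommand{\Geq}{G_{\mathrm{eq}}}
\newcommand{\Gcom}{G_{\mathrm{com}}}

\allowdisplaybreaks[4]

\begin{document}
\title{How Much Can Joint Cache-Channel Coding Gain\\ on Erasure Broadcast Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timo and Wigger showed that the cache code and the channel code for an erasure broadcast channel can work better when they are designed together. We ask by what factor the rates of the best joint code can exceed those of the best separate code with the same cache sizes. For $K$ receivers, take the supremum of this factor over erasure probabilities, libraries and cache sizes. It equals $K$ when message rates may differ. With equal rates it is $(1+o(1))\ln K$ when the set of feasible demands may be chosen freely, and $\Theta(\sqrt{\ln K})$ when every demand is feasible. For a single common demand it equals $1/(1-(1-1/K)^K)$. The first three results are obtained channel by channel. The leading constant in the square-root law lies between $1/\sqrt2$ and $\sqrt2$, and it equals $1$ when both codes use uncoded caching. The upper bounds in that law extend to every degraded discrete memoryless broadcast channel.
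\end{abstract}


\section{Introduction}

Suppose that an operator has installed caches near its receivers and must now decide how to deliver files over a lossy broadcast channel (BC). One option keeps the usual protocol layers apart: a coded-caching algorithm~\cite{MN14,MN15} forms multicast messages, and a channel code that knows nothing about the caches carries them. The other option lets the channel decoders read the caches. The second option is more intrusive, so the operator would like to know how much rate it can buy.

Timo and Wigger~\cite{TW15} introduced the second option, \emph{joint cache-channel coding}, for erasure BCs. Building on Tuncel's scheme~\cite{Tuncel06}, they observed that data cached at a weak receiver can be piggybacked to a strong receiver while the weak one is being served. They demonstrated the benefit by comparing particular joint codes with particular separate codes. In this paper we compare the \emph{best} codes of the two kinds, and we call the ratio of their rates the \emph{gain}.

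The closest earlier works are~\cite{TW15,SWT16,AG17,SWY17}, which develop joint codes and upper bounds on their rates. In~\cite{SWT16}, the rate of a joint scheme grows with the cache size, near zero memory, faster than that of a separate scheme by an unbounded factor. That is a comparison of slopes, and it does not say whether the ratio of the optimal rates is bounded. For equal caches on a Gaussian BC at high signal-to-noise ratio, superposing coded-caching messages is optimal within a factor of four~\cite{LZSE19}. The separation theorem of~\cite{NMA17} concerns a different question: for equal uncoded caches, it compares a universal separate code with the best separate code. Outside caching, a worst-case loss factor of $K$ is known for layered coding over $K$-state slow-fading channels~\cite{YLST12}. We know of no earlier work that determines how the gain of joint cache-channel coding can grow.

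We show that the largest gain on a given erasure BC is governed by two explicit functions of its erasure probabilities, $\Gamma$ and $\Lambda$, defined in~\eqref{eq:GL}. Table~\ref{tab} summarises the results. They place no restriction on the caching functions, except where uncoded caching is mentioned.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Supremum of the gain over libraries and cache sizes}\label{tab}
\begin{tabular}{l|l|c|c}
Message rates & Feasible demands & On a given erasure BC & Supremum over $K$-receiver erasure BCs\\ \hline
arbitrary & any set & $\Gamma$ & $K$\\
equal & any set & between $\Lambda$ and $\Lambda+\ln\Lambda+3$ & $(1+o(1))\ln K$\\
equal & all & between $\frac12\sqrt\Lambda$ and $4+2\sqrt{1+\Lambda}$ & $\Theta(\sqrt{\ln K})$\\
equal, uncoded caching & all & $(1+o(1))\sqrt\Lambda$ as $\Lambda\to\infty$ & $(1+o(1))\sqrt{\ln K}$\\
arbitrary & single common demand & less than $e/(e-1)$ & $1/(1-(1-1/K)^K)$
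\end{tabular}
\end{table}

Our main result concerns the standard caching problem, in which the messages have equal rates and every demand is feasible. For this problem,
\begin{itemize}
\item the gain can be as large as order $\sqrt{\ln K}$, even if the separate code may redistribute the total memory among the receivers;
\item no degraded discrete memoryless BC allows a gain of larger order; and
\item a large gain requires many different cache sizes. With two sizes, as in~\cite[Sec.~IV-A]{TW15} and~\cite{SWT16}, the gain is below $7.5$ for any number of receivers.
\end{itemize}
We determine the leading constant for uncoded caching. For unrestricted caching we locate it only within a factor of two.

The square root has a simple source. A joint code can serve receivers of very different qualities at once, while a separate code must spend time on each scale of quality. With equal rates only about $\ln K$ scales can matter. Now let the separate code lower its message rate by a factor $g$. The messages become $g$ times shorter, and each cache holds a $g$ times larger fraction of the library, so coded multicasting becomes about $g$ times more effective. The delivery time thus falls by $g^2$, and $g\approx\sqrt{\ln K}$ should suffice. The difficulty is that some caches may be too small to enjoy the second effect. We show that the very existence of the joint code forces such receivers to be cheap to serve without coding.


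\section{Problem Definition}

\subsection{Library, caches and channel}

We use the model of~\cite{TW15}. The library consists of independent uniform messages $W_1,\ldots,W_D$ of $nR_1,\ldots,nR_D$ bits, where $n$ is the blocklength.\footnote{We ignore the rounding of bit counts and phase lengths, which does not affect the closed regions defined below.} In the caching phase, receiver $k\in\{1,\ldots,K\}$ stores a function $Z_k$ of the library that occupies at most $nM_k$ bits. Caching is \emph{uncoded} if each $Z_k$ is a fixed subset of the library's bits. A demand $\d=(d_1,\ldots,d_K)$ from a known feasible set $\set{D}\subseteq\{1,\ldots,D\}^K$ is then revealed to everyone.

In the delivery phase the transmitter sends $n$ packets $X^n$ of $F$ bits each, computed from the library and $\d$. The channel is memoryless and has no feedback. It erases each packet at receiver $k$ with probability $\delta_k$, where $1>\delta_1\geq\cdots\geq\delta_K\geq0$. We write
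\begin{equation*}
c_k:=F(1-\delta_k),\qquad c_0:=0 .
\end{equation*}
Receiver $k$ must recover $W_{d_k}$ from its output $Y_k^n$ and $Z_k$. The \emph{capacity-memory region} $\set{C}$ is the closure of the set of tuples $(\mbf{R},\mbf{M})$ for which the error probability can be made to vanish for all receivers and all feasible demands.

We often change the unit of rate, which rescales all of $R_d$, $M_k$ and $c_k$ by one constant. We write $\HK:=1+\frac12+\cdots+\frac1K$.

\subsection{Separate cache and channel codes}

On a degraded BC, a message that receiver $k$ can decode without its cache can also be decoded by receivers $k+1,\ldots,K$. A stand-alone channel code therefore offers $K$ \emph{layers}, of which layer $k$ reaches receivers $k,\ldots,K$. The achievable layer rates form the degraded message set capacity region $\set{C}^\dag$. For the erasure BC (see~\cite{UW99} and~\cite[Prop.~1]{TW15}),
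\begin{equation}\label{eq:Cdag}
\set{C}^\dag=\Big\{\mbf{x}\geq\mbf{0}:\ \sum_{k=1}^K x_k/c_k\leq1\Big\}.
\end{equation}

\begin{definition}
A \emph{separate code} has arbitrary caching functions. For each $\d\in\set{D}$ it selects $\mbf{x}(\d)\in\set{C}^\dag$ and computes from the library layers $V_1,\ldots,V_K$, where $V_k$ has at most $nx_k(\d)$ bits. Receiver $k$ must recover $W_{d_k}$ from $(Z_k,V_1,\ldots,V_k)$. The closure of the set of tuples that separate codes achieve with vanishing error probability is denoted by $\Csep$.
\end{definition}

We call $B_k:=x_1+\cdots+x_k$ the \emph{load} of receiver $k$. With $B_0:=0$ and $1/c_{K+1}:=0$, the constraint in~\eqref{eq:Cdag} says that the \emph{airtime}
\begin{equation}\label{eq:T}
T(\mbf{B}):=\sum_{k=1}^K\frac{B_k-B_{k-1}}{c_k}=\sum_{k=1}^K B_k\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)
\end{equation}
is at most $1$. The function $T$ is linear on $\mathbb{R}^K$ and nondecreasing in each coordinate.

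\subsection{The gain of joint coding}

\begin{definition}
The \emph{gain} at $(\mbf{R},\mbf{M})\in\set{C}$ is $\inf\{g\geq1:(\mbf{R}/g,\mbf{M})\in\Csep\}$.
\end{definition}

Fix the channel. Let $G$ be the supremum of the gain over all library sizes, feasible sets and tuples in $\set{C}$. We obtain $\Geq$ by requiring equal message rates, and $\Gall$ by requiring in addition that $\set{D}=\{1,\ldots,D\}^K$. We obtain $\Gunc$ from $\Gall$ by restricting both $\set{C}$ and $\Csep$ to uncoded caching; delivery remains unrestricted. Finally, $\Gcom$ is the supremum for arbitrary rates and $\set{D}=\{\d:d_1=\cdots=d_K\}$.

\subsection{Two channel parameters}

Call $\boldsymbol\rho\geq\mbf{0}$ a \emph{profile} if $\rho_1+\cdots+\rho_k\leq c_k$ for all $k$, and call it \emph{flat} if its nonzero entries are equal. Let $\Gamma$ be the maximum of $\sum_k\rho_k/c_k$ over all profiles, and let $\Lambda$ be the maximum over flat profiles. Explicitly, using the monotonicity of $T$ for the first formula,
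\begin{equation}\label{eq:GL}
\Gamma=\sum_{k=1}^K\Big(1-\frac{c_{k-1}}{c_k}\Big),
\qquad
\Lambda=\max_{s,\ k_1<\cdots<k_s}\Big(\min_{i\leq s}\frac{c_{k_i}}{i}\Big)\sum_{i=1}^s\frac1{c_{k_i}} .
\end{equation}
It follows that
\begin{equation*}
1\leq\Lambda\leq\min\{\Gamma,\HK\}
\qquad\text{and}\qquad
\Gamma\leq\min\{K,\,1+\ln(c_K/c_1)\}.
\end{equation*}
The \emph{evenly spaced} channel, $1-\delta_k=k/K$, has $\Lambda=\Gamma=\HK$. If $c_k/c_{k-1}\to\infty$ for all $k\geq2$, then $\Gamma\to K$.

We will use $\Lambda$ in the following way. For $a>0$ define
\begin{equation}\label{eq:b}
b_0:=0,\qquad b_k:=\min\{b_{k-1}+1,\lfloor ac_k\rfloor\}.
\end{equation}
Each increment $b_k-b_{k-1}$ is $0$ or $1$, so the numbers $(b_k-b_{k-1})/a$ form a flat profile. Hence
\begin{equation}\label{eq:Tb}
T(\mbf{b})\leq a\Lambda .
\end{equation}


\section{Motivating Examples}

We describe three schemes that are needed later, and we evaluate them on the evenly spaced channel with the unit chosen so that $c_k=k$. The two joint schemes use the following case of Tuncel's theorem~\cite{Tuncel06}, as in~\cite[Sec.~V-B]{TW15}.

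\begin{proposition}\label{prop:tuncel}
Suppose that each receiver knows some subset of a finite collection of independent messages. A single code of length $\lambda n$ lets all of the messages be decoded reliably by every receiver $k$ whose unknown messages have total rate less than $\lambda c_k$.
\end{proposition}

\subsection{Joint coding with private libraries}\label{sec:private}

Fix a profile $\boldsymbol\rho\neq\mbf{0}$ and a large integer $N$. Each receiver $k$ with $\rho_k>0$ demands from its own sub-library $\set{L}_k$ of $N^{K+1-k}$ messages of rate $\rho_k$, and all combinations of such demands are feasible. The other receivers demand a fixed message and store the whole library.

\textit{Caching phase:} A receiver $k$ with $\rho_k>0$ stores the sub-libraries of all stronger receivers. Thus $M_k=O(N^{K-k})$.

\textit{Delivery phase:} All demanded messages are sent with one code from Proposition~\ref{prop:tuncel}. The rate unknown to receiver $k$ is at most $\rho_1+\cdots+\rho_k\leq c_k$, so this rate-memory tuple lies in $\set{C}$.

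When $c_k=k$, every receiver obtains rate $1$. Serving the receivers in turn gives only $1/\HK$.

\subsection{Joint coding with a shared library}\label{sec:joint}

Now let all messages have rate $R$, let every demand be feasible, and let all $M_k$ be positive. We combine the independent caches of~\cite{MN15} with the generalised coded-caching delivery of~\cite{SWY17}.

\textit{Caching phase:} Put $p_k:=M_k/(DR)$. A receiver with $p_k\geq1$ stores the library and needs nothing more. Let $\set{N}$ be the set of the other receivers, and let $\mathsf{S}\subseteq\set{N}$ contain each $k\in\set{N}$ independently with probability $p_k$. Split $W_d$ into sub-messages $W_{d,S}$, $S\subseteq\set{N}$, of rates $R\,\Pr[\mathsf{S}=S]$. Receiver $k$ stores those with $k\in S$.

For $k\in S$, the sub-message $W_{d_k,S\setminus\{k\}}$ is known to all other members of $S$, and its rate is
\begin{equation}\label{eq:v}
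R\,v_k\,\Pr[\mathsf{S}=S],\qquad\text{where } v_k:=1/p_k-1 .
\end{equation}

\textit{Delivery phase:} For each nonempty $S$, send $(W_{d_k,S\setminus\{k\}})_{k\in S}$ in a phase of length $n\Pr[\mathsf{S}=S]$, using Proposition~\ref{prop:tuncel}.

\textit{Achievable rate-memory tuples:} Receiver $k$ succeeds if $Rv_k<c_k$. Hence rate $R$ is achievable, with uncoded caching, whenever
\begin{equation}\label{eq:jointrate}
R^2\leq c_kM_k/D\qquad\text{for all }k\in\set{N}.
\end{equation}
For $c_k=k$ and $M_k=D/k$ we obtain $R=1$.

\subsection{Separate coding with a shared library}\label{sec:sep}

Use the same caching phase with message rate $r$, so that now $p_k=M_k/(Dr)$.

\textit{Delivery phase:} For each nonempty $S$, form $\bigoplus_{k\in S}W_{d_k,S\setminus\{k\}}$, padding the shorter terms at the end with zeros as in~\cite{WLTL15}. By~\eqref{eq:v}, receiver $k\in S$ needs only the first $nrv_k\Pr[\mathsf{S}=S]$ bits of this XOR. Put each bit in the layer of the weakest receiver that needs it.

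\textit{Achievable rate-memory tuples:} The loads are
\begin{equation}\label{eq:load}
B_k=r\,\E[\nu_k],\qquad\text{where }\nu_k:=\max\{v_j:j\in\mathsf{S},\ j\leq k\}
\end{equation}
and the maximum of the empty set is $0$. For $c_k=k$ and $M_k=D/k$ we have $\nu_k\leq rk$. The airtime is at most $r^2\HK$, and so $r=1/\sqrt{\HK}$ is achievable.

\subsection{Discussion}

On one and the same channel, the examples suggest gains of $\HK$ for private libraries and $\sqrt{\HK}$ for a shared library. To establish these orders we must rule out much better separate codes, including codes with coded caches. We must also show that no other joint code or choice of cache sizes gains much more.


\section{Two Converse Tools}

The next two lemmas are versions of known arguments; see~\cite{SWY17} for degraded BCs and~\cite{WSW17,YMA17} for noiseless links. We prove them in the form that we need.

\begin{lemma}\label{lem:avg}
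Let $H(Z)\leq nM$, let $\set{L}$ index a set of messages of rate $R$, and let $W_{\set{E}}$ be a collection of other messages. Then
\begin{equation*}
\frac1{|\set{L}|}\sum_{d\in\set{L}}H(W_d|Z,W_{\set{E}})\geq n\Big(R-\frac{M}{|\set{L}|}\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The sum is at least $H(W_{\set{L}}|Z,W_{\set{E}})\geq H(W_{\set{L}}|W_{\set{E}})-H(Z)$, and the messages are independent.
\end{IEEEproof}

The definitions of $\set{C}$, $\Csep$ and the gain make sense for any stochastically degraded discrete memoryless BC, with the receivers ordered from weakest to strongest. Its region $\set{C}^\dag$ is compact, convex, and closed under lowering rates. We call $\mbf{t}\geq\mbf{0}$ a \emph{price vector} if $\mbf{t}\cdot\mbf{x}\leq1$ for all $\mbf{x}\in\set{C}^\dag$. For the erasure BC, $t_k=1/c_k$ is a price vector.

\begin{lemma}\label{lem:chain}
Take a sequence of codes with vanishing error probability on a degraded BC, a feasible demand $\d$, and a list of distinct receivers $k_1,\ldots,k_s$. Put
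\begin{equation*}
h_i:=\frac1nH\big(W_{d_{k_i}}\big|Z_{k_1},\ldots,Z_{k_i},W_{d_{k_1}},\ldots,W_{d_{k_{i-1}}}\big).
\end{equation*}
\begin{enumerate}
\item[(a)] If the codes are separate and $k_1,\ldots,k_s\leq k$, then $\sum_ih_i\leq B_k(\d)+o(1)$.
\item[(b)] For arbitrary codes, if $k_1<\cdots<k_s$ and $\mbf{t}$ is a price vector, then $\sum_it_{k_i}h_i\leq1+o(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $U_i:=(Z_{k_j},W_{d_{k_j}})_{j\leq i}$, with $U_0$ constant. If receiver $k_i$ can decode from its cache and an observation $O$, then Fano's inequality gives
\begin{equation*}
nh_i\leq I(W_{d_{k_i}};O|Z_{k_i},U_{i-1})+o(n)\leq I(U_i;O|U_{i-1})+o(n).
\end{equation*}
For (a), take $O=(V_1,\ldots,V_k)$. The mutual informations sum to $I(U_s;O)\leq nB_k(\d)$.

For (b), take $O=Y_{k_i}^n$. The $U_i$ are nested, so $U_1\to\cdots\to U_s\to X^n$ is a Markov chain. Apply the superposition coding theorem~\cite{Bergmans73} to the $n$-fold extension of the channel. It states that the vector with entry $\frac1nI(U_i;Y_{k_i}^n|U_{i-1})$ in position $k_i$, and zeros elsewhere, belongs to $\set{C}^\dag$. The price of this vector is at most $1$.
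\end{IEEEproof}

Suppose that all messages have rate $R$, and average over uniformly chosen distinct demands for the listed receivers. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:hcoded}
\E[h_i]\geq\Big(R-\frac{M_{k_1}+\cdots+M_{k_i}}{D-i+1}\Big)^{+}.
\end{equation}
If caching is uncoded, let $\mathsf{A}$ be the set of receivers that store a uniformly chosen bit of the library. Then
\begin{equation}\label{eq:huncoded}
\E[h_i]=R\,\Pr\big[\mathsf{A}\cap\{k_1,\ldots,k_i\}=\emptyset\big],
\qquad
\Pr[k\in\mathsf{A}]\leq\frac{M_k}{DR}.
\end{equation}
From now on we omit terms that vanish as $n\to\infty$. The inequalities between rates and cache sizes that we derive are continuous, so they also hold on the closures $\set{C}$ and $\Csep$.


\section{A Square-Root Law for Arbitrary Demands}

Throughout this section the messages have equal rates and $\set{D}=\{1,\ldots,D\}^K$. We do not assume $D\geq K$.

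\subsection{Results}

\begin{theorem}\label{thm:sqrt}
For every erasure BC,
\begin{equation}\label{eq:main1}
\tfrac12\sqrt\Lambda\leq\Gall\leq4+2\sqrt{1+\Lambda}.
\end{equation}
Moreover, with $o(1)$ terms that depend only on $\Lambda$ and vanish as $\Lambda\to\infty$,
\begin{gather}
\big(1/\sqrt2-o(1)\big)\sqrt\Lambda\leq\Gall\leq\big(\sqrt2+o(1)\big)\sqrt\Lambda,\label{eq:main2}\\
\Gunc=(1+o(1))\sqrt\Lambda.\label{eq:main3}
\end{gather}
On the evenly spaced channel, where $\Lambda=\HK$, the lower bounds in~\eqref{eq:main2} and~\eqref{eq:main3} remain valid if the separate code may redistribute the total memory $M_1+\cdots+M_K$ among the receivers.
\end{theorem}

\begin{theorem}\label{thm:degraded}
For every stochastically degraded discrete memoryless BC with $K$ receivers, the upper bounds in~\eqref{eq:main1}--\eqref{eq:main3} hold with $\ln(K+1)$ in place of $\Lambda$. If $M_1,\ldots,M_K$ take only $J$ distinct values, then the gain is also at most $4+2\sqrt{1+J}$.
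\end{theorem}

Under uncoded caching, therefore, the evenly spaced erasure BC asymptotically maximises the gain among all degraded discrete memoryless BCs.

\subsection{Proof of the upper bounds}

We treat both theorems together. Let $L$ stand for $\ln(K+1)$, for $J$, or, on an erasure BC, for $\Lambda$. Fix a tuple in $\set{C}$ with $R>0$, choose the unit so that $R=1$, and put $\mu_k:=M_k/D$. All that we use about the joint code is the following.

\begin{lemma}\label{lem:joint}
Let $\mbf{t}$ be a price vector and let $k_1<\cdots<k_s$ with $s\leq D$. Then
\begin{equation}\label{eq:J1}
\sum_{i=1}^st_{k_i}\Big(1-\frac{D}{D-i+1}\sum_{j\leq i}\mu_{k_j}\Big)^{+}\leq1 .
\end{equation}
If the joint code uses uncoded caching, then for every $\eta\in(0,1)$,
\begin{equation}\label{eq:J2}
\eta\sum_{i=1}^st_{k_i}\Big((1-\eta)^{\sum_{j<i}\mu_{k_j}}-\mu_{k_i}\Big)^{+}\leq1 .
\end{equation}
\end{lemma}
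\begin{IEEEproof}
Lemma~\ref{lem:chain}(b) and~\eqref{eq:hcoded} give~\eqref{eq:J1}. For~\eqref{eq:J2}, retain each listed receiver independently with probability $\eta$, and apply Lemma~\ref{lem:chain}(b) and~\eqref{eq:huncoded} to the retained list. The expected contribution of receiver $k_i$ is
\begin{equation*}
\eta\,t_{k_i}\,\E\Big[\mbf{1}\{k_i\notin\mathsf{A}\}\,(1-\eta)^{|\mathsf{A}\cap\{k_1,\ldots,k_{i-1}\}|}\Big]\geq0 .
\end{equation*}
Removing the indicator raises the expectation by at most $\mu_{k_i}$. Jensen's inequality then gives~\eqref{eq:J2}.
\end{IEEEproof}

We now build a separate code of rate $r<1$, with uncoded caching.

\textit{Caching phase:} Use the caches of Section~\ref{sec:sep}, with $p_k=\mu_k/r$ and $\set{N}=\{k:\mu_k<r\}$. Here $p_k=0$ is allowed.

\textit{Delivery phase:} Fix $\d$. Choose a set $\set{P}\subseteq\set{N}$ that contains all receivers without caches.
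\begin{itemize}
\item Each message demanded within $\set{P}$ is sent whole, in the layer of the weakest member of $\set{P}$ that demands it. We call these receivers \emph{leaders}. There are at most $D$ of them.
\item The receivers in $\set{N}\setminus\set{P}$ are served by the XORs of Section~\ref{sec:sep}, ignoring the caches in $\set{P}$. The remaining caches still have product form, so~\eqref{eq:load} holds with $\mathsf{S}\subseteq\set{N}\setminus\set{P}$.
\end{itemize}
Let $\mbf{x}^{\set{P}}$ be the resulting layer rates. Any convex combination of the vectors $\mbf{x}^{\set{P}}$ can also be realised, by cutting all sub-messages in the same proportions.

Suppose that no such combination lies in $\set{C}^\dag$. Then a hyperplane strictly separates their convex hull from the closed convex set $\set{C}^\dag-\mathbb{R}_+^K$. After scaling, its normal is a price vector $\mbf{t}$ with $\mbf{t}\cdot\mbf{x}^{\set{P}}>1$ for every $\set{P}$. It therefore suffices to find, for each price vector $\mbf{t}$, a set $\set{P}$ with $\mbf{t}\cdot\mbf{x}^{\set{P}}\leq1$. On the erasure BC, by~\eqref{eq:Cdag}, only $t_k=1/c_k$ need be considered.

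As in the fractional knapsack problem, we apply a threshold to the ratio of price to size. For a parameter $\theta>0$, let
\begin{equation*}
\set{P}:=\{k\in\set{N}:t_k\geq\theta\mu_k\}.
\end{equation*}

\textit{Price of the XORs:} The XORs contribute $y_k:=r\,\E[\nu_k-\nu_{k-1}]$ to layer $k$, and $y_k=0$ unless $k\in\set{N}\setminus\set{P}$. We claim that
\begin{equation}\label{eq:xor}
\sum_kt_ky_k\leq\theta r^2L .
\end{equation}
On the event $\nu_k>\nu_{k-1}$ we have $\nu_k=v_k$, and hence $t_k<\theta\mu_k=\theta r/(1+\nu_k)$. Therefore
\begin{equation*}
\sum_kt_ky_k\leq\theta r^2\,\E\sum_k\Big(1-\frac{1+\nu_{k-1}}{1+\nu_k}\Big).
\end{equation*}
The inner sum has at most $J$ nonzero terms, each less than $1$. This proves~\eqref{eq:xor} for $L=J$. Since $1-1/z\leq\ln z$, the inner sum is also at most $\ln(1+\nu_K)$. Moreover,
\begin{equation}\label{eq:incr}
\E[\nu_k-\nu_{k-1}]\leq p_kv_k\leq1\qquad\text{for }k\in\set{N}\setminus\set{P},
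\end{equation}
so $\E[\nu_K]\leq K$. Jensen's inequality gives~\eqref{eq:xor} for $L=\ln(K+1)$.

On the erasure BC put $a:=\theta r$. Every $j\in\set{N}\setminus\set{P}$ has $1/p_j<ac_j$, and so $\nu_k\leq(ac_k-1)^+\leq\lfloor ac_k\rfloor$. Together with~\eqref{eq:incr}, this shows by induction that $\E[\nu_k]\leq b_k$ for the sequence~\eqref{eq:b}. By~\eqref{eq:Tb}, the airtime of the XORs is at most $rT(\mbf{b})\leq\theta r^2\Lambda$. This completes the proof of~\eqref{eq:xor}.

Let $\tau$ be the sum of the leaders' prices. We have shown that
\begin{equation}\label{eq:total}
\mbf{t}\cdot\mbf{x}^{\set{P}}\leq r\tau+\theta r^2L .
\end{equation}
It remains to bound $\tau$. Every leader satisfies both $\mu_k<r$ and $\mu_k\leq t_k/\theta$.

\textit{Price of the leaders, arbitrary caching:} For $\epsilon\in(0,1)$ and $u>0$, set
\begin{equation*}
r:=\frac{(1-\epsilon)u}{1+u},\qquad\theta:=\frac{2(1+u)^2}{1-\epsilon}.
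\end{equation*}
Let $k_1<\cdots<k_s$ be the $\lceil\epsilon D\rceil$ leaders with the largest prices, or all leaders if there are fewer. Put $\tau_i:=t_{k_1}+\cdots+t_{k_i}$. Then $\tau_s\geq\epsilon\tau$. Also, $D-i+1\geq(1-\epsilon)D$ and $\sum_{j\leq i}\mu_{k_j}\leq r+\tau_{i-1}/\theta$ for all $i\leq s$. Thus~\eqref{eq:J1} gives
\begin{equation*}
\sum_{i=1}^s(\tau_i-\tau_{i-1})\,\phi(\tau_{i-1})\leq1,
\qquad\text{where }\phi(z):=\Big(\frac1{1+u}-\frac{z}{2(1+u)^2}\Big)^{+}.
\end{equation*}
The function $\phi$ is strictly decreasing on $[0,2(1+u)]$ and has integral $1$ there. If $\tau_s$ exceeded $2(1+u)$, this left Riemann sum would exceed $1$. Hence $\tau\leq2(1+u)/\epsilon$, and~\eqref{eq:total} becomes
\begin{equation*}
\mbf{t}\cdot\mbf{x}^{\set{P}}\leq2(1-\epsilon)\big(u/\epsilon+Lu^2\big).
\end{equation*}
For $\epsilon=1/2$ and $u=1/(1+\sqrt{1+L})$, the right side equals $1$ and $1/r=4+2\sqrt{1+L}$. For $L>2$, $u=1/\sqrt{2L}$ and $\epsilon=\sqrt{2u}$, it equals $1-\epsilon^2$ and $1/r=(1+o(1))\sqrt{2L}$. Neither choice depends on $\mbf{t}$ or $\d$, so the gain is at most $1/r$.

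\textit{Price of the leaders, uncoded caching:} Fix any $\theta>1$. For small enough $\eta$,
\begin{equation*}
\eta\int_0^\infty(1-\eta)^{z/\theta}\,dz=\frac{\eta\,\theta}{-\ln(1-\eta)}>1 .
\end{equation*}
Hence there are $\tau^\star<\infty$ and $r^\star>0$, depending only on $\theta$, such that
\begin{equation*}
\eta\int_0^{\tau^\star}\big((1-\eta)^{z/\theta}-r^\star\big)^+dz>1 .
\end{equation*}
Apply~\eqref{eq:J2} to the list of all leaders. Comparing a left Riemann sum with its integral as before, we get $\eta\int_0^\tau((1-\eta)^{z/\theta}-r)^+dz\leq1$. So $\tau\leq\tau^\star$ whenever $r\leq r^\star$.

Take $r:=1/(\theta\sqrt L)$. For all large $L$, the right side of~\eqref{eq:total} is at most $r\tau^\star+1/\theta\leq1$, and the gain is at most $\theta\sqrt L$. As $\theta>1$ was arbitrary, all upper bounds in Theorems~\ref{thm:sqrt} and~\ref{thm:degraded} follow.\hfill\IEEEQED

\subsection{Proof of the lower bounds}

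\textit{Preliminaries:} Take a flat profile that attains $\Lambda$, and choose the unit so that its nonzero entries are $1$. Give the receivers outside its support caches that hold the whole library, so that the joint code can ignore them. In a separate code, we may delete these receivers and move their layers up to the next remaining receiver, or discard the layers if there is none. This does not increase the airtime. After relabelling, we may thus assume that
\begin{equation}\label{eq:wlog}
c_k\geq k\ \text{ for all }k,\qquad T(1,2,\ldots,K)=\Lambda,\qquad T(1,\ldots,1)=1/c_1\leq1 .
\end{equation}
Let $D>K$, write $m_k:=M_k/(D-K)$, and choose
\begin{equation*}
m_k=\beta/k
\end{equation*}
for a parameter $\beta>0$. By~\eqref{eq:jointrate}, a joint code with uncoded caching achieves rate $\sqrt{\beta(1-K/D)}$, which tends to $\sqrt\beta$ as $D\to\infty$.

Consider any separate code of rate $r$. Let $\bar B_k$ be the load of receiver $k$, averaged over all demands with distinct entries. By linearity, $T(\bar{\mbf{B}})\leq1$. Lemma~\ref{lem:chain}(a) and~\eqref{eq:hcoded} give, for any distinct $k_1,\ldots,k_s\leq k$,
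\begin{equation}\label{eq:list}
\bar B_k\geq\sum_{i=1}^s\big(r-m_{k_1}-\cdots-m_{k_i}\big).
\end{equation}

\textit{The bound in~\eqref{eq:main1}:} The list $k,k-1,\ldots,1$ yields $\bar B_k\geq kr-\sum_{j\leq k}jm_j=k(r-\beta)$. Hence $(r-\beta)\Lambda\leq1$. With $\beta=1/\Lambda$ we get $r\leq2/\Lambda$, and so $\Gall\geq\sqrt\Lambda/2$.

\textit{The bounds in~\eqref{eq:main2} and~\eqref{eq:main3}:} Fix an integer $q\geq2$ and put $\sigma:=q^3(q-1)$. For each $k$, let
\begin{equation*}
s_k:=\lfloor k/q^2\rfloor,\qquad w_k:=qs_k\leq k/q,\qquad\set{I}_k:=\{k-w_k+1,\ldots,k\}.
\end{equation*}
Let $\bar m_k$ be the average of $m_j$ over $\set{I}_k$, or $0$ if $\set{I}_k$ is empty. We claim that, whatever the cache sizes,
\begin{equation}\label{eq:window}
\bar B_k\geq\alpha(s_k-1)r-\kappa\,s_k^2\,\bar m_k,
\end{equation}
where $(\alpha,\kappa)=(1,\frac12)$ for arbitrary caching and $(\alpha,\kappa)=(2-\frac1q,1)$ for uncoded caching.

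The claim is trivial if $s_k=0$. Otherwise, put $\set{I}_k$ in uniformly random order. For arbitrary caching, apply~\eqref{eq:list} to the first $s_k-1$ receivers and average over the order. This gives $\bar B_k\geq(s_k-1)r-\frac12s_k(s_k-1)\bar m_k$, which implies~\eqref{eq:window}.

For uncoded caching we use the whole list, as in~\cite{WTP16,YMA18}. Let $A:=|\mathsf{A}\cap\set{I}_k|$. Given $\mathsf{A}$, the expected number of receivers that precede every member of $\mathsf{A}\cap\set{I}_k$ is $(w_k-A)/(A+1)$. Lemma~\ref{lem:chain}(a), \eqref{eq:huncoded} and the inequality $z\geq2s_k-s_k^2/z$ for $z>0$ give
\begin{equation*}
\bar B_k\geq r\,\E\Big[\frac{w_k+1}{A+1}-1\Big]\geq r\Big(2s_k-1-\frac{s_k^2(\E[A]+1)}{w_k}\Big).
\end{equation*}
Since $r\,\E[A]\leq w_k\bar m_k$ and $s_k/w_k=1/q$, the claim follows.

For $m_j=\beta/j$ we have $\bar m_k\leq\beta q/((q-1)k)$, and so $s_k^2\bar m_k\leq\beta k/\sigma$. Also $s_k-1\geq k/q^2-2$. Applying $T$ to~\eqref{eq:window} and using~\eqref{eq:wlog}, we obtain
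\begin{equation}\label{eq:final}
1\geq\alpha r\Big(\frac\Lambda{q^2}-2\Big)-\frac{\kappa\beta\Lambda}\sigma .
\end{equation}
Choose $\beta:=\sigma/(\kappa\Lambda)$ and, for large $\Lambda$, $q:=\lceil\Lambda^{1/3}\rceil$. Then~\eqref{eq:final} gives
\begin{equation*}
\frac{\sqrt\beta}{r}\geq\frac{\alpha}{2\sqrt\kappa}\,\sqrt{1-\frac1q}\;\Big(1-\frac{2q^2}\Lambda\Big)\sqrt\Lambda .
\end{equation*}
The coefficient of $\sqrt\Lambda$ tends to $1/\sqrt2$ for arbitrary caching, and to $1$ for uncoded caching.

\textit{Redistributed memory:} Let $c_k=k$, so that $\Lambda=\HK$ and no receiver was deleted. The separate code may now use any $m_j\geq0$ with $\sum_jm_j\leq\beta\Lambda$. By~\eqref{eq:T},
\begin{equation*}
1\geq\sum_{k=1}^K\frac{\bar B_k}{k(k+1)}.
\end{equation*}
If $j\in\set{I}_k$, then $j\leq k\leq(j-1)q/(q-1)$, which holds for at most $(j-1)/(q-1)$ values of $k$. Therefore
\begin{equation*}
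\sum_k\frac{s_k^2\bar m_k}{k(k+1)}
=\sum_jm_j\sum_{k:\,j\in\set{I}_k}\frac{s_k}{q\,k(k+1)}
\leq\sum_jm_j\,\frac{j-1}{q-1}\cdot\frac1{q^3j}
\leq\frac{\beta\Lambda}\sigma .
\end{equation*}
Since $\sum_{k\leq K}1/(k+1)\geq\Lambda-1$, summing~\eqref{eq:window} with weights $1/(k(k+1))$ gives~\eqref{eq:final} with $(\Lambda-1)/q^2$ in place of $\Lambda/q^2$. The limits are unchanged.\hfill\IEEEQED

\textit{Discussion:} Both sides of~\eqref{eq:main2} lose a factor $\sqrt2$ relative to~\eqref{eq:main3} for the same reason. Caches of total size $z$ libraries are only known to leave a fraction $(1-z)^+$ of a message undetermined, whereas randomly sampled small uncoded caches leave at least about $e^{-z}$. The two integrals are $\frac12$ and $1$. A factor of two likewise separates the bounds of~\cite{YMA17} for the noiseless link. We do not know whether $\Gall/\sqrt\Lambda\to1$.


\section{General Feasible Sets}

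\subsection{Result}

\begin{theorem}\label{thm:general}
For every erasure BC,
\begin{equation*}
G=\Gamma\qquad\text{and}\qquad\Lambda\leq\Geq\leq\Lambda+\ln\Lambda+3 .
\end{equation*}
With unequal message rates, the supremum of the gain over $K$-receiver erasure BCs is $K$, even if every demand is required to be feasible.
\end{theorem}

The square-root law thus needs both of its assumptions.

\subsection{Proof of the upper bounds}

We let the transmitter emulate the channel, in the spirit of network equivalence~\cite{KEM14}. Take a sequence of joint codes with vanishing error probability. Draw $\xi_1,\ldots,\xi_n$ independently and uniformly from $[0,1]$, and show receiver $k$ only the packets with indices in
\begin{equation*}
\set{E}_k:=\{i:\xi_i\leq1-\delta_k\}.
\end{equation*}
Each receiver sees the correct marginal channel. Hence the sum of the error probabilities over all receivers and feasible demands has vanishing expectation. By Markov's inequality and the law of large numbers, we can fix $\xi_1,\ldots,\xi_n$ so that this sum vanishes and $|\set{E}_k|=n(1-\delta_k)+o(n)$ for all $k$.

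The sets $\set{E}_k$ are nested. Any set $\set{T}$ of receivers can therefore be served, with their original caches and decoders, by layers with loads
\begin{equation}\label{eq:emul}
B_k=\max\{c_j:j\in\set{T},\ j\leq k\}.
\end{equation}
Indeed, layer $j\in\set{T}$ simply carries those packets of $\set{E}_j$ that are not in a lower layer.

Layers of airtime at most $g$ form a separate code of blocklength $gn$, with rates $\mbf{R}/g$. Taking all receivers in~\eqref{eq:emul} gives airtime $T(c_1,\ldots,c_K)=\Gamma$. Hence $G\leq\Gamma$.

Now let all rates equal $1$, and put $g:=\Lambda+\ln\Lambda+3$. Take the sequence~\eqref{eq:b} with $a=1/\Lambda$, so that $T(\mbf{b})\leq1$. We divide the receivers into three groups.
\begin{enumerate}
\item Suppose that $c_k\leq1/2$, and let $D_k$ be the number of messages that receiver $k$ may demand. Lemma~\ref{lem:chain}(b) with $s=1$ and Lemma~\ref{lem:avg} give $M_k\geq D_k/2$. At rate $1/g$, the receiver can store all of these messages.
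\item If $c_k>1/2$ and $b_k>b_{k-1}$, we send $W_{d_k}$ whole in layer $k$. These messages create loads of at most $\mbf{b}$.
\item The remaining receivers form the set $\set{T}$ in~\eqref{eq:emul}.
\end{enumerate}
Put $e_k:=\min\{c_k,\Lambda\}$ if $c_k>1/2$, and $e_k:=0$ otherwise. Every $j\in\set{T}$ has $b_j=\lfloor c_j/\Lambda\rfloor$, and hence $c_j\leq\Lambda b_j+e_j$. Both $\mbf{b}$ and $\mbf{e}$ are nondecreasing, so the total loads are at most $(1+\Lambda)\mbf{b}+\mbf{e}$. The nonzero $e_k$ lie in $(1/2,\Lambda]$, and so
\begin{equation*}
T(\mbf{e})\leq\sum_{k:\,e_k>0}\Big(1-\frac{e_{k-1}}{e_k}\Big)\leq1+\ln(2\Lambda).
\end{equation*}
The total airtime is at most $\Lambda+2+\ln(2\Lambda)\leq g$.\hfill\IEEEQED

\subsection{Proof of the lower bounds}

Take the private libraries of Section~\ref{sec:private} for a profile $\boldsymbol\rho$, and a separate code with rates $\boldsymbol\rho/g$. Apply Lemma~\ref{lem:chain}(a) to the receivers $j\leq k$ with $\rho_j>0$, listed in decreasing order, and average over independent uniform demands. The term for receiver $j$ is conditioned on caches of total size $O(N^{K-j})$, whereas $|\set{L}_j|=N^{K+1-j}$. By Lemma~\ref{lem:avg}, the average loads satisfy
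\begin{equation*}
\bar B_k\geq\frac{\rho_1+\cdots+\rho_k}{g}-O(1/N).
\end{equation*}
Hence $1\geq\frac1g\sum_k\rho_k/c_k-O(1/N)$. Letting $N\to\infty$ and optimising the profile gives $G\geq\Gamma$. Flat profiles give equal message rates, so $\Geq\geq\Lambda$.

For the last statement, take $c_k=F\lambda^{k-K}$ with $\lambda>1$ and $\rho_k=c_k-c_{k-1}$, and make every demand feasible. This cannot help the separate code. In the joint code, a receiver that demands from a stronger receiver's sub-library has the message in its cache. A receiver that demands from a weaker receiver's sub-library is served alone, in at most $n/\lambda$ additional channel uses. The rest are served together as before. Thus rates $\boldsymbol\rho/(1+K/\lambda)$ are jointly achievable, and the supremum of the gain is at least $\Gamma/(1+K/\lambda)$. This tends to $K$ as $\lambda\to\infty$.\hfill\IEEEQED


\section{Single Common Demand}

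Finally, let all receivers demand the same message, and allow arbitrary rates. Timo and Wigger determined $\set{C}$ in this case~\cite[Thm.~3]{TW15}. Their result is equivalent to
\begin{equation}\label{eq:TW}
(\mbf{R},\mbf{M})\in\set{C}\quad\Longleftrightarrow\quad\sum_{d=1}^D(R_d-c_k)^+\leq M_k\ \text{ for all }k .
\end{equation}
The separate code with which they compare uses only the lowest layer. When all layers are used, separation retains more than $63\%$ of every rate.

\subsection{Result}

\begin{theorem}\label{thm:common}
For $K\geq2$, the maximum of $\Gcom$ over all $K$-receiver erasure BCs is
\begin{equation*}
\frac1{1-(1-1/K)^K}.
\end{equation*}
This equals $4/3$ for $K=2$ and increases to $e/(e-1)$.
\end{theorem}

We write $\gamma:=(1-1/K)^K$.

\subsection{Proof of the upper bound}

Take a tuple satisfying~\eqref{eq:TW}, and shorten each message to rate $(1-\gamma)R_d$.

\textit{Caching phase:} Receiver $k$ stores the first $n(R_d-c_k)^+$ bits of each message $d$, or the whole message if it is shorter.

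\textit{Delivery phase:} Let message $d$ be demanded, with $R_d>0$. Receiver $k$ lacks a suffix of rate
\begin{equation*}
B_k=\big(\min\{c_k,R_d\}-\gamma R_d\big)^+ .
\end{equation*}
These suffixes grow with $k$, so they can be sent in layers with loads $B_k$.

\textit{Airtime:} Put $z_k:=B_k+\gamma R_d$ for $0\leq k\leq K$, so that $\gamma R_d=z_0\leq\cdots\leq z_K\leq R_d$. If $z_k>z_{k-1}$, then $z_k\leq c_k$. By the inequality of arithmetic and geometric means,
\begin{equation*}
T(\mbf{B})\leq\sum_{k=1}^K\Big(1-\frac{z_{k-1}}{z_k}\Big)\leq K\Big(1-\Big(\frac{z_0}{z_K}\Big)^{1/K}\Big)\leq K\big(1-\gamma^{1/K}\big)=1 .
\end{equation*}
Hence $\Gcom\leq1/(1-\gamma)$.\hfill\IEEEQED

\subsection{Proof of the lower bound}

Take a single message of rate $F$, and let
\begin{equation*}
c_k=F(1-1/K)^{K-k},\qquad M_k=F-c_k .
\end{equation*}
This tuple satisfies~\eqref{eq:TW}, and the channel has $\Gamma=2-1/K$. For a separate code of rate $r$, Lemmas~\ref{lem:avg} and~\ref{lem:chain}(a) give $B_k\geq r-M_k=c_k-(F-r)$. Applying $T$,
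\begin{equation*}
1\geq\Gamma-\frac{F-r}{c_1}.
\end{equation*}
Thus $F-r\geq(1-1/K)c_1=\gamma F$, and the gain is at least $1/(1-\gamma)$.\hfill\IEEEQED


\end{document}
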